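\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\sgn}{sgn}

\title{The Step-Size Threshold for Global Convergence\\ of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often run on objectives whose stationary points are not isolated, so a vanishing gradient does not imply that the iterates converge. For step sizes $k^{-\beta}$, existing arguments give convergence of the iterates on analytic objectives when $\beta>2/3$. We find the exact threshold for subanalytic objectives, a class containing all analytic and all semialgebraic functions. If the gradient is locally $\alpha$-H\"older and the stochastic gradients have locally bounded $q$th moments, then bounded iterates converge almost surely to a single stationary point whenever
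\[
\beta>\max\Big\{\frac12,\ \frac{q+1+\alpha}{(2+\alpha)q}\Big\}.
\]
For every smaller exponent we give a semialgebraic counterexample. In particular, a locally Lipschitz gradient and four moments give convergence on the whole Robbins--Monro range $1/2<\beta\le1$, while with two moments the exponent $2/3$ cannot be lowered. The counterexamples show that the converge-or-diverge theorem of Patel, Zhang and Tian does not hold as stated, and our theorem gives a corrected form with a sharp exponent. The proof also covers the stochastic subgradient method.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient descent (SGD) is the basic method for training machine learning models, and much of its nonconvex theory shows that the objective values converge and the gradients vanish (e.g., \cite{DDKL,Jin,Wegrzyn}). Overparametrized models have continua of stationary points, and such statements allow the iterates to wander along them forever. The stronger conclusion is that the iterates converge to one point.

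Patel, Zhang and Tian \cite[Theorem 2]{PZT} state this conclusion under very weak hypotheses. They assume an objective that is bounded below with a locally $\alpha$-H\"older gradient, unbiased stochastic gradients with locally bounded $(1+\alpha)$th moments, and step sizes with $\sum\gamma_k=\infty$ and $\sum\gamma_k^{1+\alpha}<\infty$. They assert that, almost surely, the iterates either converge to a stationary point or tend to infinity. Three examples show what a result of this kind has to exclude. In each, the objective is semialgebraic and bounded below, Assumptions \ref{a:holder}--\ref{a:tame} of Section \ref{sec:so} hold, and $\gamma_k=(k+k_0)^{-\beta}$ for a suitable $k_0$. We write $q$ for the number of locally bounded moments of the stochastic gradient.

\paragraph{Example 1: Heavy tails.} Rare large steps can move the iterates between nearby thin layers of the objective, and the descent inside the layers can then carry them back and forth along a line of stationary points. The proof is in Appendix \ref{app:heavy}.

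\begin{proposition}\label{p:heavy}
Let $\alpha\in(0,1]$, $q>1$, $\varepsilon>0$ and $0<\beta<\frac{q+1+\alpha}{(2+\alpha)q}$. There is a problem on $\R^4$ for which, with probability at least $1-\varepsilon$, the iterates are bounded and do not converge.
\end{proposition}

\paragraph{Example 2: Slowly decaying steps.} If the step sizes are not square summable, bounded noise is enough to prevent convergence. This is folklore, and Appendix \ref{app:easy} records the argument.

\begin{proposition}\label{p:slow}
Let $0<\beta\le1/2$. There is a problem on $\R$, with $\alpha=1$ and bounded noise, whose iterates are bounded and almost surely do not converge.
\end{proposition}

\paragraph{Example 3: Returns from far away.} Local assumptions say nothing about the noise at infinity, which can throw the iterates back. The proof is also in Appendix \ref{app:easy}.

\begin{proposition}\label{p:return}
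Let $0<\beta<1$. There is a problem on $\R^2$, with $\alpha=1$ and all moments locally bounded, for which almost surely $\liminf_k\norm{\theta_k}<\limsup_k\norm{\theta_k}=\infty$.
\end{proposition}

With $q=1+\alpha$ and $\frac1{1+\alpha}<\beta<\frac2{2+\alpha}$, Example 1 satisfies every hypothesis of \cite[Theorem 2]{PZT}. So the first assertion of that theorem, and the Capture Theorem on which it rests, are false as stated. The Borel--Cantelli argument given there prevents single steps from crossing a fixed shell infinitely often, but it does not prevent crossings made of many small steps.

The established results on convergence of the iterates use the \L ojasiewicz gradient inequality (Table \ref{tab}; see also \cite{Louzi} for H\"older gradients). For analytic objectives and nonvanishing noise, the best range we know of is $\beta>2/3$. Dereich and Kassing \cite{DK} suggest that this range cannot be enlarged in their general setting.

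\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\textbf{The Problem:}\\
For which step sizes must the bounded iterates of SGD converge? Does the Robbins--Monro range $\beta>1/2$ suffice for an analytic objective with bounded noise?}}
\end{center}

\paragraph{Contributions.} Define
\begin{equation}\label{eq:star}
\beta_*(\alpha,q)=\max\Big\{\frac12,\ \frac{q+1+\alpha}{(2+\alpha)q}\Big\}.
\end{equation}
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item For subanalytic objectives and $\beta>\beta_*$, we prove that bounded iterates converge almost surely to a stationary point. We also prove the converge-or-diverge alternative on the event that the objective values converge (Theorem \ref{t:main}). For $\alpha=1$ this improves on $2/3$ for every $q>2$, and it reaches $1/2$ at $q=4$.
\item The exponent is sharp for every $\alpha$ and $q$, by Propositions \ref{p:heavy} and \ref{p:slow}. By Proposition \ref{p:return}, the alternative cannot be asserted without some restriction on the event.
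\item For locally Lipschitz subanalytic objectives, bounded stochastic subgradient iterates converge when $\beta>(q+1)/(2q)$ (Theorem \ref{t:nonsmooth}). Without noise this allows every $\beta>1/2$, whereas \cite{LS,CS} obtain convergence for steps of order $1/k$.
\end{enumerate}
We use the Lipschitz stratifications of Mostowski and Parusi\'nski \cite{Mos,Par88,Par94}. Lai and Song \cite{LS} and Chzhen and Schechtman \cite{CS} applied them to subgradient sequences, and the idea of comparing the iterates with descent along a nearby stratum is taken from those works. The new steps are a construction of test functions whose gradients are tangent to all strata at once, and a proof that the noise cannot raise the objective by a fixed fraction of its distance to the limiting value.

\begin{table}[t]
\centering
\caption{Conditions under which bounded iterates converge to one point, for $\gamma_k\asymp k^{-\beta}$ with $\beta\le1$. ``Definable'' refers to Assumption \ref{a:tame}.}\label{tab}
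\begin{tabular}{@{}llll@{}}\toprule
Work & Objective & Noise & Exponent\\\midrule
Tadi\'c \cite{Tadic} & \L ojasiewicz, $\alpha=1$ & $q=2$ & $\beta>3/4$\\
Dereich, Kassing \cite{DK} & \L ojasiewicz, $\alpha=1$ & $q\ge2$, $q>\frac1{2\beta-1}$ & $\beta>2/3$\\
Qiu, Ma, Milzarek \cite{QMM} & \L ojasiewicz, $\alpha=1$ & $q=2$ & $\beta>2/3$\\
Lai, Song \cite{LS}; also \cite{CS} & definable, Lipschitz & none & $\beta=1$\\\midrule
Theorem \ref{t:main} & definable, $\alpha=1$ & $q\ge4$ & $\beta>1/2$\\
Theorem \ref{t:main} & definable, $\alpha\in(0,1]$ & $q>1$ & $\beta>\beta_*(\alpha,q)$\\
Theorem \ref{t:nonsmooth} & definable, Lipschitz & $q>1$ & $\beta>\frac{q+1}{2q}$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.} Our step sizes are scalar, while \cite{PZT} allows matrices that vary with $k$. Our class of objectives is smaller than the class of all functions with a \L ojasiewicz inequality. We do not decide the endpoint $\beta=\beta_*$ when $\beta_*>1/2$, and we do not cover square summable steps that decay more slowly than every $k^{-\beta}$ with $\beta>1/2$. Finally, the objective in Example 1 is not analytic, so for analytic objectives and $q<4$ the threshold may be lower than $\beta_*(1,q)$.

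\section{Stochastic Optimization}\label{sec:so}

The problem is to minimize $F(\theta)=\E[f(\theta,X)]$ over $\theta\in\R^p$. As in \cite{PZT}, $F$ and $f$ are differentiable in $\theta$, with gradients $\dot F$ and $\dot f$. We write $\nabla$ for gradients of auxiliary functions, and all norms are Euclidean.

\begin{assumption}\label{a:holder}
$\dot F$ is locally $\alpha$-H\"older continuous for some $\alpha\in(0,1]$.
\end{assumption}
\begin{assumption}\label{a:unbiased}
$\E[\dot f(\theta,X)]=\dot F(\theta)$ for every $\theta$.
\end{assumption}
\begin{assumption}\label{a:moment}
For some $q>1$, the function $\theta\mapsto\E\norm{\dot f(\theta,X)}^q$ is bounded on compact sets.
\end{assumption}

For $q=1+\alpha$ these are Assumptions 2--4 of \cite{PZT}. Here $q$ and $\alpha$ are unrelated, and $F$ need not be bounded below. Since even the gradient flow of a $C^\infty$ function can spiral forever \cite{AMA}, we add a geometric condition.

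\begin{assumption}\label{a:tame}
The restriction of $F$ to each closed ball is definable in a polynomially bounded o-minimal structure on the real field.
\end{assumption}

\begin{remark}
See \cite{DM} for these structures; the globally subanalytic sets are the main example. Assumption \ref{a:tame} holds for every analytic function and every continuous semialgebraic function. It also holds for finite sums, products and compositions of these, and hence for the empirical risks of networks with the usual activations. The two networks and the Poisson regression in \cite[Section 1]{PZT} satisfy Assumptions \ref{a:holder}--\ref{a:tame} with $\alpha=1$ and every $q$.
\end{remark}

\section{Stochastic Gradient Descent}

Given $\theta_0$ and independent copies $X_1,X_2,\dots$ of $X$, the iterates are
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\gamma_k\dot f(\theta_k,X_{k+1}).
\end{equation}
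Let $\mathcal F_k=\sigma(\theta_0,X_1,\dots,X_k)$. The step sizes are deterministic and need not be monotone.

\begin{property}\label{pr:sum}
$\gamma_k>0$ and $\sum_k\gamma_k=\infty$.
\end{property}
\begin{property}\label{pr:decay}
$\gamma_k=O(k^{-\beta})$ for some $\beta>\beta_*(\alpha,q)$.
\end{property}

Because $\max\{1/2,1/q\}\le\beta_*<1$, we may and do assume $\beta<1$, and we have $\sum_k\gamma_k^{\min\{q,2\}}<\infty$. Steps $\gamma_kM$ with a fixed symmetric positive definite matrix $M$ reduce to \eqref{eq:sgd} by a linear change of variables.

\section{Global Convergence \& Stability}

The usual \L ojasiewicz argument proves convergence by bounding $\sum\gamma_k\norm{\dot F(\theta_k)}$. Near a nondegenerate valley the noise keeps $\norm{\dot F(\theta_k)}$ at about $\gamma_k^{1/2}$, so this sum can be expected to converge only for $\beta>2/3$. In the same situation, the distance from $F(\theta_k)$ to its limit $F_*$ is only about $\gamma_k$. This suggests the following plan.
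\begin{enumerate}[itemsep=0pt]
\item Control the displacement of the iterates by $\sum\gamma_k|F(\theta_k)-F_*|$.
\item Bound this sum by estimating the time spent at each height above or below $F_*$.
\end{enumerate}
Fix a closed ball $\B$ and a number $F_*$, and write $h=F-F_*$. A \emph{run} is an interval of integers $[k,l]$ with $\theta_k,\dots,\theta_l\in\B$. Its \emph{duration} is $t_{k,l}=\sum_{n=k}^{l-1}\gamma_n$. Assumptions \ref{a:holder}--\ref{a:tame} and Properties \ref{pr:sum}--\ref{pr:decay} are in force in the next three lemmas.

\subsection{Test Functions and Global Convergence Analysis}

The first lemma supplies functions that detect any displacement of size $D$, although the drift of SGD barely changes them near a level set. It is proved in Appendix \ref{app:tangent}.

\begin{lemma}\label{l:sep}
There are $\delta\in(0,1)$ and $C$ with the following property. For every $c\in[-1,1]$ and $0<D\le\operatorname{diam}\B$ there is a family $\mathcal T(c,D)$ of at most $CD^{-2p}$ functions $\varphi\in C^1(\R^p)$, each satisfying
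\begin{equation}\label{eq:sep}
\Lip(\nabla\varphi)\le1/D,\qquad |\nabla\varphi\cdot\dot F|\le|h-c|/D\quad\text{on }\B.
\end{equation}
For every finite sequence in $\B$ with diameter in $[D,4D]$ and steps of length at most $\delta D$, some $\varphi\in\mathcal T(c,D)$ has $\norm{\nabla\varphi}\le1$ along the sequence and takes two values on it that differ by at least $\delta D$.
\end{lemma}

The second lemma is of a standard kind. It reduces the possible values of $F_*$ to a countable set, and is proved in Appendix \ref{app:steep}.

\begin{lemma}\label{l:values}
Almost surely, (i) if $\{\theta_k\}$ is bounded, then $F(\theta_k)$ converges; and (ii) if $F(\theta_k)$ has a finite limit, then every cluster point of $\{\theta_k\}$ is stationary.
\end{lemma}

The third lemma is the main estimate, and it is where the value of $\beta_*$ enters. Its proof is completed in Appendix \ref{app:occ}.

\begin{lemma}\label{l:occ}
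There are $C,\kappa',\eta_0>0$ such that, almost surely, the following holds for all sufficiently large $k$. If $|h(\theta_n)|\le\eta\le\eta_0$ throughout a run $[k,l]$, then
\[
\sum_{n=k}^{l-1}\gamma_n|h(\theta_n)|\le C\eta^{\kappa'}.
\]
\end{lemma}

\begin{theorem}[Global Convergence]\label{t:main}
Suppose Assumptions \ref{a:holder}--\ref{a:tame} and Properties \ref{pr:sum}--\ref{pr:decay} hold, and let $\theta_0$ be arbitrary. With probability one, both of the following statements hold.
\begin{enumerate}[itemsep=0pt]
\item If $\sup_k\norm{\theta_k}<\infty$, then $\theta_k$ converges to a stationary point of $F$.
\item If $F(\theta_k)$ has a finite limit, then either $\theta_k$ converges to a stationary point of $F$ or $\norm{\theta_k}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{l:values}(i) it suffices to prove the second statement. A definable $C^1$ function has finitely many critical values. So there are countably many triples $(\B,F_*,D)$ in which $\B$ is a ball of integer radius about the origin, $F_*$ is the value of $F$ at a stationary point in $\B$, and $D\le1$ is a power of two. For each triple put
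\begin{equation}\label{eq:xi}
\xi_n=\big(\dot f(\theta_n,X_{n+1})-\dot F(\theta_n)\big)\mathbf 1[\theta_n\in\B].
\end{equation}
Then $\sum_n\E\norm{\gamma_n\xi_n}^{\min\{q,2\}}<\infty$. Hence, almost surely, $\sum_n\norm{\theta_{n+1}-\theta_n}^2\mathbf 1[\theta_n\in\B]<\infty$, and the martingale $\sum_n\gamma_n\nabla\varphi(\theta_n)\cdot\xi_n$ converges for each $\varphi\in\mathcal T(0,D)$. Fix an outcome for which these facts and Lemmas \ref{l:values} and \ref{l:occ} hold for all triples.

Suppose $F(\theta_k)\to F_*$ and $\norm{\theta_k}\not\to\infty$. Then there is a cluster point $z$. It is stationary, and $F(z)=F_*$. Choose $\B\supset B(z,3)$. If $\theta_k\not\to z$, choose $D$ with $\limsup_k\norm{\theta_k-z}>2D$.

Take a large $k$ with $\norm{\theta_k-z}\le D$, and let $l>k$ be the first index with $\norm{\theta_l-\theta_k}\ge D$. Steps taken from $\B$ tend to zero, so $[k,l]$ is a run to which Lemma \ref{l:sep} applies with $c=0$. By Taylor's formula and \eqref{eq:sep}, there are $\varphi\in\mathcal T(0,D)$ and $k\le k'<l'\le l$ such that
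\[
\delta D\le\frac1D\sum_{n=k'}^{l'-1}\gamma_n|h(\theta_n)|
+\Big|\sum_{n=k'}^{l'-1}\gamma_n\nabla\varphi(\theta_n)\cdot\xi_n\Big|
+\frac1{2D}\sum_{n=k'}^{l'-1}\norm{\theta_{n+1}-\theta_n}^2 .
\]
Let $k\to\infty$ along such indices. The first term tends to zero by Lemma \ref{l:occ}, since $h(\theta_n)\to0$. The other two are increments of finitely many convergent series. This contradiction shows that $\theta_k\to z$.
\end{proof}

\subsection{Stability and Nonsmooth Objectives}

The second statement of Theorem \ref{t:main} can be combined with any stability criterion that makes $F(\theta_k)$ converge almost surely. One such criterion is given in \cite[Theorem 3]{PZT}, whose argument does not use the Capture Theorem. Under such a criterion the converge-or-diverge alternative has probability one. If $F$ is also coercive, the iterates converge almost surely.

The geometric part of the proof uses only the Lipschitz continuity of $F$. This gives the following result, in which $\partial F$ is the Clarke subdifferential. The proof is in Appendix \ref{app:nonsmooth}.

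\begin{theorem}[Nonsmooth Objectives]\label{t:nonsmooth}
Let $F$ be locally Lipschitz and satisfy Assumption \ref{a:tame}. Let $\theta_{k+1}=\theta_k-\gamma_k(d_k+\zeta_k)$ be adapted to a filtration $\{\mathcal F_k\}$, where $d_k\in\partial F(\theta_k)$ is $\mathcal F_k$-measurable. Suppose $\E[\zeta_k|\mathcal F_k]=0$ and $\E[\norm{\zeta_k}^q|\mathcal F_k]\le G(\theta_k)$ for some $q>1$ and some locally bounded $G$. If Property \ref{pr:sum} holds and $\gamma_k=O(k^{-\beta})$ with $\beta>(q+1)/(2q)$, then, almost surely on $\{\sup_k\norm{\theta_k}<\infty\}$, the iterates converge to a point $z$ with $0\in\partial F(z)$.
\end{theorem}

\section{Conclusion}

On subanalytic objectives, the exponent \eqref{eq:star} separates the step sizes for which bounded SGD iterates must converge from those for which they need not. The term $1/2$ comes from the accumulation of small fluctuations, and the other term comes from the largest single steps. For Lipschitz gradients the familiar exponent $2/3$ is exact when only a variance is assumed, and it drops to $1/2$ once the noise has four moments. The endpoint, time-varying matrix step sizes, and the exact threshold for analytic objectives with fewer than four moments remain open.

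\appendix

\section{Details for Counter Examples}

In this appendix the iterates are indexed by $k\ge k_0\ge2$, and $\gamma_k=k^{-\beta}$.

\subsection{Realizing Time-Dependent Noise}\label{app:clock}

Suppose we are given an objective, a starting point and, for each time and state, a centered noise vector that is a finitely valued function of a uniform variable $X$. We show that the resulting process has the form \eqref{eq:sgd} in one more dimension.

Add a noiseless coordinate $\omega$ with initial value $1$, and add $\omega^2/2$ to the objective. Then $\omega_k$ decreases strictly to $0$. Finitely many states are reachable at each time, so each reachable state $s$ is isolated and determines its time $k$. Let $\xi_s(X)$ be the noise prescribed there. Take a smooth $\chi$ supported in the unit ball and equal to $1$ near $0$, and set
\[
f(\theta,X)=F(\theta)+\sum_s\chi\big((\theta-s)/\varepsilon_s\big)\,\xi_s(X)\cdot(\theta-s).
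\]
Choose the radii so that the balls $B(s,\varepsilon_s)$ are disjoint, $\varepsilon_s\le\omega_k/2$ and $\varepsilon_s\max\norm{\xi_s}\le\omega_k^2$. The sum is smooth off $\{\omega=0\}$ and is $O(\omega^2)$, so it is differentiable everywhere. Its gradient equals $\xi_s(X)$ at $s$, is a uniformly bounded linear image of $\xi_s(X)$ on $B(s,\varepsilon_s)$, and vanishes outside the balls. So the noise is centered at every point, and local moment bounds are preserved.

\subsection{Proof of Proposition \ref{p:heavy}}\label{app:heavy}

\emph{The objective.} Let $a$ be a large integer, $b=\lceil(1+\alpha)a\rceil$ and $\delta=(1-\beta)/b$. For $\sigma\in\{\pm1\}^2$ choose $w_\sigma>0$ so that the four intervals $J_\sigma=[2^{-a}w_\sigma,2^aw_\sigma]$ are disjoint. Let $W$ be a compactly supported semialgebraic $C^2$ function with
\[
W(w,x)=2\sigma_1+\sigma_2x\qquad\text{on }J_\sigma\times[-1,1].
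\]
Let $\chi$ be a semialgebraic $C^2$ function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\[
F(r,u,x)=\chi(r)\,r^b\,W(u/r^a,x)\quad(r>0),\qquad F(r,u,x)=0\quad(r\le0).
\]
This function is bounded, semialgebraic and $C^1$. For $r>0$ its first derivatives are $O(r^{a\alpha})$ and its second derivatives are $O(r^{a(\alpha-1)})$. Consider two points at distance $d$, the larger of whose first coordinates is $r\in(0,1]$. If $d\ge r^a/2$, the first bound shows that their gradients differ by $O(d^\alpha)$. If $d<r^a/2$, the second bound shows the same. As $F$ is $C^2$ on $\{r>0\}$, Assumption \ref{a:holder} holds.

\emph{The noise.} Put
\[
r_k^*=k^{-\delta},\qquad x_k^*=\tfrac12\sin(\log\log k),\qquad p_k=k^{-1+4\delta},\qquad \pi_k=k^{-1-\delta}.
\]
Let $(r,u,x)$ be the state after the exact gradient step at time $k$. Add no noise unless $r/r_k^*\in[1/2,2]$ and $u/r^a\in\bigcup_\sigma J_\sigma$. In that case let
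\[
\sigma=\big(\sgn(r-r^*_{k+1}),\,\sgn(x-x^*_{k+1})\big),\qquad\Delta=w_\sigma r^a-u,
\]
with $\sgn0=1$. Add $\Delta$ to $u$ if $X_{k+1}<p_k$ (a \emph{reset}). Add $-\Delta p_k/\pi_k$ if $X_{k+1}>1-\pi_k$ (a \emph{failure}). Otherwise add nothing. The perturbation is centered and $|\Delta|\le Ck^{-a\delta}$. So the gradient noise has $q$th moment
\[
(|\Delta|/\gamma_k)^q\,(p_k+p_k^q\pi_k^{1-q})\le Ck^{q(\beta-a\delta)-1+(5q-1)\delta}.
\]
As $a\to\infty$ the exponent tends to $q\big(\beta-\frac{1-\beta}{1+\alpha}\big)-1$, which is negative exactly when $\beta<\frac{q+1+\alpha}{(2+\alpha)q}$. Fix $a$ so that the exponent is negative and $4\delta<1$. Appendix \ref{app:clock} then gives a problem on $\R^4$ satisfying Assumptions \ref{a:holder}--\ref{a:tame}.

\emph{The trajectory.} Consider the event that $X_{k+1}\le1-\pi_k$ for all $k\ge k_0$, and that every interval $[k,k+k^{1-3\delta}]$ with $k\ge k_0$ contains an $n$ with $X_{n+1}<p_n$. Its complement has probability at most $\sum_{k\ge k_0}(\pi_k+e^{-ck^\delta})$, which is below $\varepsilon$ for large $k_0$. We work on this event.

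Start from $r=r^*_{k_0}$, $x=x^*_{k_0}$ and $u=w_{(1,1)}r^a$. Let $n_0=k_0$, and let $n_1<n_2<\cdots$ be the indices that follow resets. Define the errors $e_k=\log(r_k/r_k^*)$ and $e_k'=x_k-x_k^*$. Suppose $|e_{n_i}|,|e'_{n_i}|\le1/8$, and let $\sigma$ be their pair of signs, so that $u_{n_i}=w_\sigma r_{n_i}^a$.

As long as both errors are at most $1/4$ in size and $u/r^a$ is interior to $J_\sigma$, the gradient step fixes $u$. Since $\gamma_k(r_k^*)^b=1/k$, it changes $\log r$ by $-\sigma_1\Theta(k^{-1+2\delta})$ and $x$ by $-\sigma_2\Theta(k^{-1})$. The increments of $\log r_k^*$ and $x_k^*$ are $O(1/k)$ and $O(1/(k\log k))$. So, for large $k_0$, the errors move in the directions $-\sigma_1$ and $-\sigma_2$. Over $n_i^{1-3\delta}+1$ steps each moves by $O(n_i^{-\delta})\le1/8$, and $r$ changes by a factor less than $2$. The stated conditions therefore persist until the next reset, and $|e_{n_{i+1}}|,|e'_{n_{i+1}}|\le1/8$.

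By induction, $r_k\to0$, $u_k\to0$ and $|x_k-x_k^*|\le1/4$ for all $k$. The iterates are bounded, while $\liminf x_k\le-1/4$ and $\limsup x_k\ge1/4$. \qed

\subsection{Proofs of Propositions \ref{p:slow} and \ref{p:return}}\label{app:easy}

For Proposition \ref{p:slow}, take $f(\theta,X)=(|\theta|-1)_+^2+X\theta$ with $X$ a random sign. Start at $0$, with $\gamma_k\le1/2$. By induction $|\theta_k|\le2$. Since $\sum\gamma_k^2=\infty$, the partial sums of $\sum\gamma_kX_{k+1}$ are almost surely unbounded above and below. If $\theta_k$ had a limit greater than $-1$, the drift would eventually be nonpositive, forcing $\liminf\theta_k=-\infty$. A limit less than $1$ is excluded symmetrically. \qed

For Proposition \ref{p:return}, take $F(x)=1/(1+x^2)$ and start at $x=1$. If the gradient step at time $k$ ends at a point $x\ge\log k$, replace $x$ by $1$ or by $2x-1$ with equal probabilities. Otherwise add no noise. Only finitely many noisy states lie in any compact set, so Appendix \ref{app:clock} gives a problem with all moments locally bounded. Always $x_k\ge1$, and each gradient step increases $x^4$ by at least $2\gamma_k$. As $\sum_{n\le k}\gamma_n\asymp k^{1-\beta}$, the threshold $\log k$ is reached infinitely often. Hence $\limsup x_k=\infty$, and almost surely $x_k=1$ infinitely often. \qed

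\section{Technical Lemmas}\label{app:geom}

This appendix is deterministic. Here $h:\R^p\to\R$ is a Lipschitz definable function that agrees with $F-F_*$ near $\B$. Such a function exists because the formula $\inf_y\{h(y)+L\norm{x-y}\}$ extends Lipschitz functions definably. The letters $C$ and $c$, when not otherwise specified, denote positive constants that may change from line to line.

We freely use cell decomposition, the monotonicity theorem, and their uniformity in definable families \cite{DM}. We also use the following published results.

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item\label{T:qc} \emph{Quasiconvex decomposition} \cite{KP}. A definable set is a union of at most $N$ definable \emph{pieces}, in each of which any two points $x,y$ are joined by an arc of length at most $C\norm{x-y}$. The constants are uniform in definable families. Also, a definable subset of $\R^j$ of dimension less than $j$ is covered by finitely many rotated graphs of Lipschitz definable functions $\R^{j-1}\to\R$.

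\item\label{T:prep} \emph{Preparation} \cite{DS}. For a definable $\psi:\R^n\times\R\to\R$ there is a finite definable cover such that, on each of its members, $\psi(t,s)=A(t)|s-\vartheta(t)|^\lambda Q(t,s)$. Here $\lambda$ is a constant, $A,\vartheta,Q$ are definable, and $1/2<Q<3/2$.

\item\label{T:KL} \emph{Gradient inequality} \cite{Kur}. If $w$ is definable and $C^1$ on a bounded open set, there is $\kappa\in(0,1]$ such that $\norm{\nabla w}\ge c|w|^{1-\kappa/2}$ wherever $|w|$ is sufficiently small. The power form uses polynomial boundedness.

\item\label{T:W} \emph{Whitney extension} (see \cite{Wells}). Let $E\subset\R^n$ and $V:E\to\R^n$ satisfy $\norm{V(x)-V(y)}\le L\norm{x-y}$ and $|V(x)\cdot(y-x)|\le L\norm{x-y}^2$ on $E$. Then some $\Psi\in C^1(\R^n)$ has $\Psi=0$ and $\nabla\Psi=V$ on $E$, and $\Lip(\nabla\Psi)\le C_nL$.

\item\label{T:LS} \emph{Lipschitz stratification}. A nonempty compact definable set $Z$ of dimension $d$ has a filtration by closed definable sets $\emptyset\ne Z^0\subset\dots\subset Z^d=Z$ with the properties below, where $Z^{-1}=\emptyset$. Each $Z^j\setminus Z^{j-1}$ is empty or a $C^1$ manifold of dimension $j$, and its components are the \emph{strata}. Let $\Pi_x$ be the orthogonal projection onto the tangent space $T_x$ of the stratum through $x$, and let $d_i(x)=\dist(x,Z^i)$.

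For $x\in Z^j\setminus Z^{j-1}$ with $j\ge1$, put $e_0=j$, and let $e_1>\dots>e_m=0$ be the indices $i<j$ with $d_{i-1}(x)>d_i(x)$. Let $x_s$ be a point of $Z^{e_s}$ nearest to $x$. Then, for $0\le s<m$ and $y\in Z^j\setminus Z^{j-1}$ with $\norm{x-y}\le d_{j-1}(x)$,
\[
\norm{(I-\Pi_x)\Pi_{x_1}\cdots\Pi_{x_s}}\le\frac{C\,d_{j-1}(x)}{d_{e_s-1}(x)},\qquad
\norm{(\Pi_x-\Pi_y)\Pi_{x_1}\cdots\Pi_{x_s}}\le\frac{C\norm{x-y}}{d_{e_s-1}(x)}.
\]
For this form of the inequalities see \cite[Proposition 1.2.5(3)]{HY}. We use two versions. For a single set $Z$, a given definable subset can be made a union of strata \cite{Par94}, \cite[Theorem 2.6]{NV}. For a definable family of sets $Z$ of dimension $d$, the filtrations can be chosen as a definable family with one constant $C$ \cite[Theorem 1.3.5]{HY}.
\end{enumerate}

\subsection{Tangent Gradient Fields}\label{app:tangent}

Lipschitz vector fields tangent to all strata, and bounds like \eqref{eq:tangent} for such fields, go back to \cite{Mos,Par88,Par94}. To apply Taylor's formula along the iterates, we need the field to be a gradient.

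\begin{lemma}\label{l:tangent}
Let $u:\R^d\to\R$ be Lipschitz and definable, and let $B\subset\R^d$ be a closed ball. Stratify
\[
Z=(B\times\{0\})\cup\{(x,u(x)):x\in B\}
\]
as in \ref{T:LS}, and divide each $Z^j\setminus Z^{j-1}$ into pieces as in \ref{T:qc}. Let $j\ge1$ and $z\in Z^j\setminus Z^{j-1}$, and put $\rho=d_{j-1}(z)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $z'$ is in the same piece as $z$, then $\norm{(I-\Pi_z)(z'-z)}\le C\norm{z'-z}^2/\rho$.
\item For every unit vector $e\in T_z$ there is $\Phi\in C^1(\R^{d+1})$ with $\nabla\Phi(z)=e$ and $\Lip(\nabla\Phi)\le C/\rho$, such that $\varphi=\Phi(\cdot,0)$ satisfies
\begin{equation}\label{eq:tangent}
|\nabla\varphi(x)\cdot g|\le C|u(x)|/\rho\qquad\text{for all }x\in\operatorname{int}B,\ g\in\partial u(x).
\end{equation}
\end{enumerate}
The constant depends only on $d$, $\Lip(u)$ and the constants in \ref{T:qc} and \ref{T:LS}.
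\end{lemma}

\begin{proof}
(a) The claim is trivial unless $\norm{z'-z}\le\rho/C$. In that case join $z$ to $z'$ by a short arc in the piece. The arc is tangent to the stratum, and $\norm{\Pi_z-\Pi_y}\le C\norm{z'-z}/\rho$ at each of its points $y$. Integrating along it gives (a).

(b) \emph{Step 1.} Let $i\ge1$, and let $V$ be an $L$-Lipschitz field on $\R^{d+1}$ with $V(x)\in T_x$ for $x\in Z^{i-1}$. We claim that $V^\perp(x)=(I-\Pi_x)V(x)$ is $CL$-Lipschitz on $Z^i$. This is the computation behind \cite[Proposition 1.5]{Par88}. For $x\in Z^i\setminus Z^{i-1}$ take the points $x_0=x,x_1,\dots,x_m$ of \ref{T:LS}. Since $V(x_m)=0$,
\[
V(x)=\sum_{s=0}^{m-1}\Pi_{x_1}\cdots\Pi_{x_s}\big(V(x_s)-V(x_{s+1})\big),\qquad
\norm{V(x_s)-V(x_{s+1})}\le2L\,d_{e_s-1}(x).
\]
So \ref{T:LS} gives $\norm{V^\perp(x)}\le CL\,d_{i-1}(x)$. For $y\in Z^i$ with $\norm{x-y}<d_{i-1}(x)$, it also gives $\norm{(\Pi_x-\Pi_y)V(x)}\le CL\norm{x-y}$. The second bound proves the claim for such pairs, and the first proves it for all other pairs.

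\emph{Step 2.} Start with $\Phi(x)=\chi((x-z)/\rho)\,e\cdot(x-z)$, where $\chi$ is smooth, supported in $B(0,1/2)$, and equal to $1$ near $0$. Its gradient is $C/\rho$-Lipschitz, equals $e$ at $z$, and is tangent to the strata on $E=Z^{j-1}\cup\{z\}$. We add the pieces of $Z^j\setminus Z^{j-1},\dots,Z^d\setminus Z^{d-1}$ to $E$ one at a time, in this order.

Suppose $V=\nabla\Phi$ is $L$-Lipschitz and tangent on $E$, where $Z^{i-1}\subset E\subset Z^i$. Let $A\subset Z^i\setminus Z^{i-1}$ be the next piece. The field $V^\perp$ is $CL$-Lipschitz on $E\cup A$ and vanishes on $E$. Moreover,
\[
|V^\perp(x)\cdot(y-x)|\le CL\norm{x-y}^2\qquad(x,y\in E\cup A).
\]
If $x$ or $y$ is in $E$, this follows from the Lipschitz bound. If both are in $A$, it follows from (a) and $\norm{V^\perp(x)}\le CL\,d_{i-1}(x)$. Apply \ref{T:W} to $V^\perp$ and replace $\Phi$ by $\Phi-\Psi$. The new gradient is $CL$-Lipschitz, unchanged on $E$, and tangent on $E\cup A$. After boundedly many corrections, $\nabla\Phi$ is tangent on all of $Z$ and has Lipschitz constant $L\le C/\rho$.

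\emph{Step 3.} Write $\nabla\Phi=(V',V'')\in\R^d\times\R$. For almost every $x\in B$, the function $u$ is $C^1$ near $x$, and neither $(x,0)$ nor $(x,u(x))$ lies in $Z^{d-1}$. Tangency at these two points means that $V''(x,0)=0$ and $V''(x,u(x))=\nabla u(x)\cdot V'(x,u(x))$. The points are at distance $|u(x)|$, so
\[
|\nabla u(x)\cdot V'(x,0)|\le(1+\Lip u)\,L\,|u(x)|.
\]
Taking limits and convex hulls gives \eqref{eq:tangent}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sep}]
We prove \eqref{eq:sep} with any element of $\partial h$ in place of $\dot F$. Apply Lemma \ref{l:tangent} to the family $u=h-c$, $c\in[-1,1]$, with $\B\subset\operatorname{int}B$. All constants are uniform in $c$. Let $N$ bound the number of pieces in each $Z^j\setminus Z^{j-1}$, so that $Z^0$ has at most $N$ points. Put $\delta_0=1/(16(N+1))$ and $\delta_j=\epsilon^{2j}\delta_0$, where $\epsilon$ is a small constant. We take $\delta$ much smaller than $\delta_p$, and identify $x\in\B$ with $(x,0)\in Z$.

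Consider a sequence as in the lemma. For each of its points $x$, some other point is at distance at least $D/2$ from $x$. So, whenever $2(N+1)\delta D\le r\le D/2$, the sequence has $N+1$ points within distance $r$ of $x$ whose mutual distances are at least $r/(2N+2)$.

Let $j$ be the least index such that the whole sequence is within $\delta_jD$ of $Z^j$. It exists because $Z^p=Z$. The preceding observation with $r=D/2$ shows that $j\ge1$. Pick a point $x$ of the sequence with $d_{j-1}(x)>\delta_{j-1}D$, and apply the observation with $r=\epsilon\delta_{j-1}D$. Two of the resulting points, $x'$ and $x''$, have nearest points $z',z''\in Z^j$ in the same piece of $Z^j\setminus Z^{j-1}$. For small $\epsilon$,
\[
d_{j-1}(z')\ge\frac r{2\epsilon},\qquad \frac r{4(N+1)}\le\norm{z''-z'}\le3r,\qquad \norm{x'-z'},\,\norm{x''-z''}\le\epsilon r .
\]
By Lemma \ref{l:tangent}(a), some unit $e\in T_{z'}$ has $e\cdot(z''-z')\ge\norm{z''-z'}/2$. For small $\epsilon$, the function from Lemma \ref{l:tangent}(b) then satisfies $\Phi(z'')-\Phi(z')\ge\norm{z''-z'}/4$, and hence $\varphi(x'')-\varphi(x')\ge r/(32(N+1))$.

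Divide $\varphi$ by a suitable constant. We obtain \eqref{eq:sep} and, for a uniform $c_1\in(0,1)$,
\begin{equation}\label{eq:triple}
\norm{x''-x'}\le D,\qquad\norm{\nabla\varphi}\le1\text{ on }B(x',6D),\qquad\varphi(x'')-\varphi(x')\ge c_1D.
\end{equation}
Partition $\B$ into at most $CD^{-p}$ cells of diameter at most $c_1D/4$. For each ordered pair of cells that contains a pair $(x',x'')$ admitting a function with \eqref{eq:sep} and \eqref{eq:triple}, put one such function in $\mathcal T(c,D)$. It separates any two points of those cells by at least $c_1D/2$, and its gradient has norm at most $1$ within distance $5D$ of the first cell. Taking $\delta\le c_1/2$ finishes the proof.
\end{proof}

\subsection{Two Derivative Bounds}

Part (a) below is known (cf.\ \cite[Corollary 2.2.2]{HY}). We include short proofs of both parts.

\begin{lemma}\label{l:deriv}
Let $U\subset\R^j$ be open and bounded, and let $w:U\to\R$ be bounded and definable.
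\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a dense open definable $U'\subset U$ on which $w$ is $C^1$ and $\norm{\nabla w}\le C|w|/\dist(\cdot,\R^j\setminus U')$.
\item Suppose $w$ is $C^1$, and let $\zeta:\R^{j-1}\to\R$ be definable. There are finitely many definable functions $w_s:\R^{j-1}\to\R$ such that, for all $y=(\bar y,y_j)\in U$,
\[
\min_s|w(y)-w_s(\bar y)|\le C\,|\partial_jw(y)|\,|y_j-\zeta(\bar y)|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Shrink $U$ to a dense open subset on which $w$ is $C^1$, and let $d=\dist(\cdot,\R^j\setminus U)$. Polynomial boundedness gives $\norm{\nabla w}\le Cd^{-N}$ for some integer $N\ge1$. So $u=wd^N$, extended by zero, is Lipschitz. Apply Lemma \ref{l:tangent} with $U\subset\operatorname{int}B$, and obtain $U'$ by removing the projection of $Z^{j-1}$ from $U$. For $y\in U'$ we may use $z=(y,0)$ and any horizontal $e$. This gives $\norm{\nabla u}\le C|u|/\dist(\cdot,\R^j\setminus U')$ almost everywhere. The product rule and the continuity of $\nabla w$ give (a).

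(b) For fixed $\bar y$, split the fiber of $U$ into boundedly many points and open intervals, on each of which $w(\bar y,\cdot)$ is constant or has a nonvanishing derivative. Include the values at the points, and the constant values, among the $w_s(\bar y)$. On each remaining interval let $\psi=w(\bar y,\cdot)^{-1}-\zeta(\bar y)$, and apply \ref{T:prep} with parameter $\bar y$.

Subdivide the domain of $\psi$ into boundedly many intervals, on each of which one prepared form holds and $Q'$ is monotone with constant sign. Let $Y$ consist of their endpoints and the centers $\vartheta(\bar y)$. The oscillation of $Q$ is at most $1$, so $|Q'|\dist(\cdot,Y)\le1$. Hence $|\psi'|\dist(\cdot,Y)\le(|\lambda|+2)|\psi|$. At the point $w(y)$ we have $\psi'=1/\partial_jw(y)$ and $\psi=y_j-\zeta(\bar y)$. So it suffices to include the elements of $Y$ among the $w_s(\bar y)$. All these choices are definable in $\bar y$.
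\end{proof}

\subsection{Sheets}

We approximate $h$ by finitely many functions of fewer variables, which play the role of valley floors. A \emph{sheet} of dimension $j$ consists of a bounded open definable set $U\subset\R^j$, Lipschitz definable maps $\Xi:\R^j\to\R^p$ and $w:\R^j\to\R$, and a linear map $P:\R^p\to\R^j$ with $\norm P\le1$ and $P\circ\Xi=\mathrm{id}$. We do not require $w=h\circ\Xi$. For $j=0$ the function $w$ is just a constant.

For $j\ge1$ put $\rho(y)=\dist(y,\R^j\setminus U)$. The sheet is \emph{regular} if the following hold.
\begin{enumerate}[label=(S\arabic*),leftmargin=*,itemsep=0pt]
\item\label{S1} $\Xi$ and $w$ are $C^2$ on $U$, with $\norm{D^2\Xi}\le C/\rho$ and $\norm{D^2w}\le C\norm{\nabla w}/\rho$.
\item\label{S2} For each $y\in U$ and each unit $e\in\operatorname{im}D\Xi(y)$, there is $\varphi$ with $\nabla\varphi(\Xi(y))=e$ and $\Lip(\nabla\varphi)\le C/\rho(y)$ that satisfies \eqref{eq:tangent} on $\B$, with $u=h-w\circ P$ and $\rho=\rho(y)$.
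\end{enumerate}
Every sheet becomes regular after a closed definable set of dimension less than $j$ is removed from $U$. For \ref{S1}, apply Lemma \ref{l:deriv}(a) to the first partial derivatives of $\Xi$ and $w$. For \ref{S2}, apply Lemma \ref{l:tangent} to $u=h-w\circ P$ on a large ball, with $\Xi(U)\times\{0\}$ a union of strata. Then remove the image of $Z^{j-1}$ under $(x,t)\mapsto Px$. For each remaining $y$, the point $(\Xi(y),0)$ is at distance at least $\rho(y)$ from $Z^{j-1}$, and its stratum has tangent space $\operatorname{im}D\Xi(y)\times\{0\}$.

By \ref{S1} and Gronwall's inequality,
\begin{equation}\label{eq:gron}
\norm{\nabla w(y')-\nabla w(y)}\le C\norm{\nabla w(y)}\,\frac{\norm{y'-y}}{\rho(y)}\qquad\text{if }\norm{y'-y}\le\rho(y)/2.
\end{equation}
For a sheet $S$, $x\in\B$ and $y\in U$, define the \emph{error} and the \emph{depth} by
\[
\err_S(x,y)=|h(x)-w(y)|+\norm{\nabla w(y)}\,\norm{x-\Xi(y)},\qquad
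\dep_S(y)=\norm{\nabla w(y)}\,\rho(y).
\]
In dimension zero the error is $|h(x)-w|$, and the depth is not used.

\begin{lemma}\label{l:sheets}
There are a constant $C_*\ge1$ and a finite family of sheets, regular when their dimension is positive, with these properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is exactly one sheet $S$ of dimension $p$, and $\inf_y\err_S(x,y)=0$ for all $x\in\B$.
\item If $S$ has dimension $j\ge1$, $x\in\B$ and $y\in U$, then there are a sheet $S'$ of dimension $j-1$ and a point $z$ of its domain with
\[
\err_{S'}(x,z)\le C_*\big(\err_S(x,y)+\dep_S(y)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $P=\Xi=\mathrm{id}$, $w=h$ and $U=\operatorname{int}\B$, and make this sheet regular. It remains to construct, for one regular sheet $S$, finitely many sheets $S'$ that satisfy (b).

By \ref{T:qc}, finitely many rotated Lipschitz graphs cover $\partial U$. Fix one, and rotate $\R^j$ so that it is $\{y_j=\zeta(\bar y)\}$. Let $w_s$ be the functions from Lemma \ref{l:deriv}(b). Consider $y\in U$ with a nearest boundary point on this graph, and write $g=\norm{\nabla w(y)}$ and $\rho=\rho(y)$.

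If $z\in\R^{j-1}$ and $\norm{z-\bar y}\le\rho/2$, then $|y_j-\zeta(z)|\le C\rho$. Lemma \ref{l:deriv}(b) at $(z,y_j)$, together with \eqref{eq:gron}, gives $\min_s|w_s(z)-w(y)|\le Cg\rho$. If $j=1$, the constants $w_s$ are the required sheets. If $j>1$, then for some $s$ the set
\[
E=\{z:\norm{z-\bar y}\le\rho/2,\ |w_s(z)-w(y)|\le Cg\rho\}
\]
has measure at least $c\rho^{j-1}$. On each line parallel to an axis, $w_s$ has boundedly many intervals of monotonicity. So the absolute value of its derivative along the line has integral at most $Cg\rho$ over the part of the line in $E$. By Fubini's theorem, $\int_E\norm{\nabla w_s}\le Cg\rho^{j-1}$. Hence $\norm{\nabla w_s}\le C_1g$ on a subset $E'\subset E$ of positive measure, with $C_1$ independent of $y$.

We now define the new sheets, without reference to $y$. For each $s$, take the set of points in the projection of $U$ near which $w_s$ is $C^1$ and at which $\norm{\nabla w_s}\le C_1\Lip(w)$. Divide it into pieces by \ref{T:qc}. On each piece $w_s$ is Lipschitz. Let $w'$ be a Lipschitz definable extension, and let $U'$ be the interior of the piece. Put $\Xi'(z)=\Xi(z,\zeta(z))$, and let $P'$ consist of the first $j-1$ coordinates of $P$. Make each of these sheets regular.

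Only null sets have been discarded, so some $z\in E'$ lies in the domain of a new sheet $S'$ built from $w_s$. At that point,
\[
\err_{S'}(x,z)\le|h(x)-w(y)|+Cg\rho+C_1g\big(\norm{x-\Xi(y)}+C\rho\big),
\]
which proves (b).
\end{proof}

Choose $\kappa$ so that \ref{T:KL} holds on all sheets of positive dimension. For such a sheet define
\[
A_S(a,M)=\{x\in\B:\ \err_S(x,y)\le a\text{ and }\dep_S(y)\ge Ma\text{ for some }y\in U\}.
\]
The next lemma finds, near each point of this set, a function that the drift decreases and that determines $h$ on the set up to $O(a)$.

\begin{lemma}\label{l:box}
For every $R\ge1$ there is $M\ge30$ with the following property. Let $S$ have positive dimension, let $0<a\le1$, and put $A=A_S(a,M)$. For each $x\in A$ there are a number $g\in(0,C]$ and a function $\varphi$ such that, with $\ell=a/g$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\ell\le C$, $\Lip(\nabla\varphi)\le1/\ell$, and $\norm{\nabla\varphi}\le2$ on $\overline{B(x,R\ell)}$;
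\item $\nabla\varphi(x')\cdot d\ge g/2$ for all $d\in\partial h(x')$, if $x'\in\B$, $\norm{x'-x}\le R\ell$ and $|h(x')-h(x)|\le Ra$;
\item $|h(x')-h(x)-g(\varphi(x')-\varphi(x))|\le12a$, if $x'\in A$ and $\norm{x'-x}\le R\ell$;
\item $g\ge c|h(x)|^{1-\kappa/2}$, if $4a\le|h(x)|\le c$.
\end{enumerate}
For given $S$ and $a$, at most $Ca^{-p}$ different functions $\varphi$ are needed.
\end{lemma}

\begin{proof}
In this proof $o(\cdot)$ refers to $M\to\infty$ with $R$ fixed, uniformly in all other variables. Let $y$ witness $x\in A$, and let $G$ be the orthogonal projection of $P^{\mathsf T}\nabla w(y)$ onto $\operatorname{im}D\Xi(y)$. Since $P\,D\Xi=I$,
\begin{equation}\label{eq:G}
G\cdot D\Xi(y)v=\nabla w(y)\cdot v\qquad(v\in\R^j).
\end{equation}
So $g=\norm G$ satisfies $c\norm{\nabla w(y)}\le g\le\norm{\nabla w(y)}$. It follows that $\norm{x-\Xi(y)}\le\ell$ and $\ell\le C\rho(y)/M$. Take $\varphi$ from \ref{S2} with $e=G/g$.

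Let $\norm{x'-x}\le(R+1)\ell$. Then $\norm{Px'-y}\le\norm{x'-\Xi(y)}\le(R+2)\ell$. By \ref{S2} and \eqref{eq:gron},
\[
\nabla\varphi(x')=e+o(1),\qquad\nabla w(Px')=\nabla w(y)+o(g).
\]
This gives (a). If also $x'\in\B$ and $|h(x')-h(x)|\le(R+1)a$, then $|h(x')-w(Px')|\le CRa$. For $d\in\partial h(x')$, \ref{S2} now gives
\[
\nabla\varphi(x')\cdot d=\nabla\varphi(x')\cdot P^{\mathsf T}\nabla w(Px')+O(Ra/\rho(y))=g+o(g),
\]
which is (b).

For (c), let $y'$ witness $x'\in A$. Then $\norm{Px'-y'}\le a/\norm{\nabla w(y')}\le\rho(y')/M$. By \eqref{eq:gron}, both $\norm{\nabla w(y')}$ and $\norm{\nabla w(y)}$ equal $(1+o(1))\norm{\nabla w(Px')}$. Hence $\norm{x'-\Xi(y')}\le2\ell$ and $\norm{y'-y}\le(R+4)\ell$. Taylor's formula, \ref{S1} and \eqref{eq:G} give
\[
w(y')-w(y)=G\cdot(\Xi(y')-\Xi(y))+o(a).
\]
Replacing $w(y),w(y'),\Xi(y),\Xi(y')$ by $h(x),h(x'),x,x'$ costs at most $5a$. Also $G\cdot(x'-x)=g(\varphi(x')-\varphi(x))+o(a)$. So (c) holds with $6a$ in place of $12a$.

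Finally, choose a subset of $A$ that is $a/C$-dense in $A$ and has at most $C'a^{-p}$ points. For a general $x\in A$, use the pair $(g,\varphi)$ of a nearby point $\hat x$ of this subset. If $C$ is large, then $\norm{x-\hat x}\le\ell$ and $|h(x)-h(\hat x)|\le a$. Since we worked with $R+1$, (a) and (b) persist, and (c) holds with $12a$. The witness $\hat y$ of $\hat x$ has $|w(\hat y)-h(x)|\le2a$, so \ref{T:KL} gives (d).
\end{proof}

\section{Global Convergence Analysis}\label{app:conv}

We first fix the parameters. Property \ref{pr:decay} says exactly that $1-\beta<\min\{\beta,(1+\alpha)(\beta-1/q)\}$. Choose $\nu$ and $\mu$ with
\begin{equation}\label{eq:exps}
1-\beta<\nu<\mu<\min\{\beta,\ (1+\alpha)(\beta-1/q)\},
\end{equation}
and put
\[
\tau_k=k^{-\mu},\qquad\sigma_k(t)=\big(\tau_kt+\tau_k^{2/(1+\alpha)}\big)^{1/2},\qquad H(x)=\norm{\dot F(x)}^{1+1/\alpha}.
\]
Take $\delta$ from Lemma \ref{l:sep}, set $R=600/\delta$, and take $M$ from Lemma \ref{l:box}. List the sheets of positive dimension as $S_1,\dots,S_m$, in order of nonincreasing dimension.

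A \emph{level} is a power of two $v\le v_0$, where $v_0$ is a small constant. For a level $v$ define
\[
a_{m+1}=v/16,\qquad a_i=\frac{a_{i+1}}{C_*(1+M)},\qquad A_i=A_{S_i}(a_i,M)\quad(1\le i\le m),
\]
and put $a_0=0$. For $i\ge1$, $a_i$ is a fixed positive multiple of $v$ and $30a_{i-1}\le a_i$. We have
\begin{equation}\label{eq:cover}
\{x\in\B:\ v/2\le|h(x)|\le3v\}\subset A_1\cup\dots\cup A_m .
\end{equation}
Indeed, $x$ has error at most $a_1$ at some point of $S_1$. Suppose it has error at most $a_i$ at a point of $S_i$, but $x\notin A_i$. Then Lemma \ref{l:sheets}(b) gives error at most $a_{i+1}$ on a sheet of lower dimension. So if $x$ lies in no $A_i$, then $h(x)$ is within $v/16$ of the constant of a zero-dimensional sheet. There are finitely many such constants, so this is impossible for small $v_0$.

Let $\mathcal T_k$ consist of the coordinate functions and, for every level $v\ge k^{-\nu}$, the following functions:
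\begin{itemize}[itemsep=0pt]
\item those given by Lemma \ref{l:box} for $A_1,\dots,A_m$;
\item those in $\mathcal T(c,D)$, for $c\in a_1\mathbb Z\cap[-1,1]$ and powers of two $D\in[a_1/C,\operatorname{diam}\B]$, where $C$ is the bound on $g$ in Lemma \ref{l:box}.
\end{itemize}
This family is deterministic, and its size is at most polynomial in $k$.

\subsection{Noise Analysis}

\begin{lemma}\label{l:noise}
Almost surely, the following hold for all sufficiently large $k$. If $\theta_k\in\B$, then $\norm{\theta_{k+1}-\theta_k}\le\tau_k^{1/(1+\alpha)}$. If $[k,l]$ is a run with $\sigma=\sigma_k(t_{k,l})\le1$, and $\varphi\in\mathcal T_k$ has $\norm{\nabla\varphi}\le2$ along it, then
\begin{equation}\label{eq:noise}
\Big|\varphi(\theta_l)-\varphi(\theta_k)+\sum_{n=k}^{l-1}\gamma_n\nabla\varphi(\theta_n)\cdot\dot F(\theta_n)\Big|\le\sigma+\Lip(\nabla\varphi)\,\sigma^2.
\end{equation}
\end{lemma}

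\begin{proof}
Let $s_k=k^{1/q-\beta+\epsilon}$ and $V_k(t)=k^{-\beta}t+s_k^2$. By \eqref{eq:exps} we can fix $\epsilon>0$ so that $k^{2\epsilon}V_k(t)\le\sigma_k(t)^2$ for all $t\ge0$. With $\xi_n$ as in \eqref{eq:xi}, put $\tilde\xi_n=\xi_n\mathbf 1[\norm{\xi_n}\le n^{1/q+\epsilon}]$.

By Markov's inequality and Borel--Cantelli, $\tilde\xi_n=\xi_n$ eventually. Also $\gamma_n\norm{\tilde\xi_n}\le Cs_k$ for $n\ge k$. This proves the first claim. Assumptions \ref{a:unbiased} and \ref{a:moment} give
\[
\sum_{n\ge k}\gamma_n\norm{\E[\tilde\xi_n|\mathcal F_n]}\le C\sum_{n\ge k}n^{-\beta-(q-1)(1/q+\epsilon)}\le Cs_k,\qquad
\sum_{n=k}^{l-1}\gamma_n^2\,\E[\norm{\tilde\xi_n}^2|\mathcal F_n]\le CV_k(t_{k,l}).
\]
For the second bound, use bounded second moments if $q\ge2$. If $q<2$, use $\E[\norm{\tilde\xi_n}^2|\mathcal F_n]\le Cn^{(2-q)(1/q+\epsilon)}$ and sum over all $n\ge k$.

Freedman's inequality \cite{Fre} states that a martingale started at $0$, with increments bounded by $b$ and predictable variation at most $W$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2W+2bx))$. Fix $k$, $\varphi\in\mathcal T_k$, and a number $V=2^is_k^2\le2$ with $i\ge0$ an integer. Over the deterministic range of $l$ with $V_k(t_{k,l})\le V$, apply the inequality to the compensated versions of
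\[
\sum_{n=k}^{l-1}\gamma_n\mathbf 1[\norm{\nabla\varphi(\theta_n)}\le2]\,\nabla\varphi(\theta_n)\cdot\tilde\xi_n
\qquad\text{and}\qquad\sum_{n=k}^{l-1}\gamma_n^2\norm{\tilde\xi_n}^2.
\]
We may take $(b,W)=(C\sqrt V,CV)$ for the first and $(CV,CV^2)$ for the second. Outside an event of probability $4\exp(-ck^{\epsilon/2})$, the two sums are therefore at most $Ck^{\epsilon/2}\sqrt V$ and $Ck^{\epsilon/2}V$ in absolute value, throughout the range.

There are polynomially many pairs $(\varphi,V)$ for each $k$, so Borel--Cantelli applies. Given a run, choose $V$ with $V/2<V_k(t_{k,l})\le V$. For large $k$ the first sum is then at most $\sigma$ in absolute value. Since $\sum_{n=k}^{l-1}\gamma_n^2\norm{\dot F(\theta_n)}^2\le Ck^{-\beta}t_{k,l}$, we also get $\sum_{n=k}^{l-1}\norm{\theta_{n+1}-\theta_n}^2\le\sigma^2$. Taylor's formula gives \eqref{eq:noise}.
\end{proof}

From now on we fix an outcome for which Lemma \ref{l:noise} holds, and the arguments are deterministic. A run is \emph{late} if its first index $k$ is sufficiently large. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly over runs and over $v\ge k^{-\nu}$. In particular, $\tau_k=o(v)$ and $\gamma_n=o(v)$ for $n\ge k$.

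\subsection{Large Gradient Analysis}\label{app:steep}

\begin{lemma}\label{l:steep}
Fix any sufficiently small $c_0>0$. Let $[k,l]$ be a late run with $H=H(\theta_k)\ge k^{-\nu}$, and let $l_*$ be the first index with $t_{k,l_*}\ge t_*=\frac{c_0}4\norm{\dot F(\theta_k)}^{1/\alpha-1}$. Then $t_{k,l_*}\le C$, and for $k\le n\le\min\{l,l_*\}$,
\[
\norm{\theta_n-\theta_k}\le1,\qquad|h(\theta_n)-h(\theta_k)|\le2c_0H .
\]
If $l_*\le l$, then $h(\theta_{l_*})\le h(\theta_k)-c_0H/8$.
\end{lemma}

\begin{proof}
Let $g=\norm{\dot F(\theta_k)}$ and $\lambda=c_0g^{1/\alpha}$, so that $t_*=\lambda/(4g)\le C$ and $g\lambda=c_0H$. For small $c_0$ we have $\lambda\le1$, and $\norm{\dot F-\dot F(\theta_k)}\le g/10$ on $\B\cap\overline{B(\theta_k,\lambda)}$. Since $\tau_k=o(H)$, we have $\gamma_n=o(t_*)$ and $\sigma_k(2t_*)=o(\lambda)$. Apply \eqref{eq:noise} to the coordinate functions. By induction on $n\le\min\{l,l_*\}$,
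\[
\norm{\theta_n-\theta_k+t_{k,n}\dot F(\theta_k)}\le t_{k,n}g/10+o(\lambda),\qquad\norm{\theta_n-\theta_k}\le\lambda .
\]
Also $|h(\theta_n)-h(\theta_k)-\dot F(\theta_k)\cdot(\theta_n-\theta_k)|\le g\norm{\theta_n-\theta_k}/10$. Hence $|h(\theta_n)-h(\theta_k)|\le2g\lambda$ and $h(\theta_n)-h(\theta_k)\le-\frac34t_{k,n}g^2+o(g\lambda)$. At $n=l_*$ the last expression is at most $-g\lambda/8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:values}]
We use Lemma \ref{l:steep} with $F_*=0$, for all balls of integer radius about the origin.

(i) Let $\B$ contain all the iterates, and suppose $F(\theta_k)$ does not converge. There are finitely many critical values on $\B$. So there is an interval $[b-\epsilon,b+\epsilon]$, strictly between the lower and upper limits, that contains none of them. On its preimage in $\B$, the function $H$ is bounded away from zero. Choose $c_0$ with $2c_0\max_\B H\le\epsilon$.

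Take a large $k$ with $F(\theta_k)\le b$. If $F(\theta_k)<b-\epsilon$, then $F(\theta_{k+1})\le b$, because the steps tend to zero. Otherwise Lemma \ref{l:steep} gives a later index at which $F\le b$, with $F\le b+\epsilon$ in between. Repeating this gives $\limsup F(\theta_k)\le b+\epsilon$, a contradiction.

(ii) Let $z$ be a cluster point with $\dot F(z)\ne0$, and let $\B\supset B(z,3)$. Take a large $k$ with $\theta_k$ close to $z$. By Lemma \ref{l:steep} and the bound on single steps, the iterates stay in $\B$ through $l_*$. So $F$ drops by a fixed positive amount between $k$ and $l_*$. This happens for arbitrarily large $k$, so $F(\theta_k)$ has no finite limit.
\end{proof}

\subsection{Objective Function Analysis}

Fix $c_0\le1$ as in Lemma \ref{l:steep}, and let $M_0=16/c_0$. For a level $v\ge k^{-\nu}$, call a run $[k,l]$ \emph{$v$-calm} if
\[
v/2\le|h(\theta_n)|\le3v\quad\text{and}\quad H(\theta_n)\le M_0v\qquad(k\le n\le l).
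\]
By Assumption \ref{a:holder} and the bound on single steps, within any late run $[k,l]$ and for any $v\ge k^{-\nu}$,
\begin{equation}\label{eq:onestep}
H(\theta_n)\le M_0v\quad\Longrightarrow\quad|h(\theta_{n+1})-h(\theta_n)|\le Cv^{\frac\alpha{1+\alpha}}\tau_k^{\frac1{1+\alpha}}+C\tau_k=o(v).
\end{equation}

The next proof compares two estimates. While $h$ stays in a narrow band, the displacement grows at most like the square root of time. Near a point of $A_i$, it must grow at least linearly.

\begin{lemma}\label{l:visit}
Let $[k,l]$ be a late $v$-calm run with $\theta_k\in A_i$ and $|h(\theta_n)-h(\theta_k)|\le16a_i$ throughout. Then $t_{k,l}\le Cv^{\kappa-1}$. Moreover, $h(\theta_n)\le h(\theta_k)+13a_i$ for every $n\in[k,l]$ with $\theta_n\in A_i$.
\end{lemma}

\begin{proof}
Write $a=a_i$, and take $g,\ell,\varphi$ from Lemma \ref{l:box} at $x=\theta_k$. By parts (a) and (b) of that lemma, $g\le4\norm{\dot F(\theta_k)}\le Cv^{\alpha/(1+\alpha)}$. So $\ell\ge cv^{1/(1+\alpha)}$. Put $T=2500\,a/(\delta g^2)$. Then $\sigma_k(2T)=o(\ell)$, single steps have length $o(\ell)$, and $\gamma_n=o(T)$.

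We claim that
\begin{equation}\label{eq:speed}
\norm{\theta_n-\theta_k}\le R\ell\qquad\text{for all }n\in[k,l]\text{ with }t_{k,n}\le2T.
\end{equation}
If not, take a power of two $D\in(R\ell/2,R\ell]$ and stop the run when its distance from $\theta_k$ first reaches $D$. Choose $c\in a_1\mathbb Z$ within $a$ of $h(\theta_k)$, so that $|h-c|\le17a$ along the run. Apply Lemma \ref{l:sep} to the stopped run, and then \eqref{eq:noise} between the two indices it provides. This gives
\[
\delta D\le\frac{17a\cdot2T}D+o(\ell)=\frac{85000\,\ell^2}{\delta D}+o(\ell).
\]
That is impossible, since $\delta D>300\ell$. So \eqref{eq:speed} holds.

For the indices in \eqref{eq:speed}, parts (a) and (b) of Lemma \ref{l:box} and \eqref{eq:noise} give
\begin{equation}\label{eq:drift}
-2R\ell\le\varphi(\theta_n)-\varphi(\theta_k)\le-g\,t_{k,n}/2+o(\ell).
\end{equation}
If $t_{k,l}\ge T$, some $n\le l$ has $T\le t_{k,n}\le2T$. But $gT/2=1250\ell/\delta$ and $2R\ell=1200\ell/\delta$, contradicting \eqref{eq:drift}. Hence $t_{k,l}<T$, and $T\le Cv^{\kappa-1}$ by Lemma \ref{l:box}(d). Thus \eqref{eq:speed} and \eqref{eq:drift} hold on the whole run, and Lemma \ref{l:box}(c) gives the last assertion.
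\end{proof}

\begin{lemma}\label{l:calm}
Every late $v$-calm run $[k,l]$ satisfies $h(\theta_l)\le h(\theta_k)+v/8$ and $t_{k,l}\le Cv^{\kappa-1}$.
\end{lemma}

\begin{proof}
We show by induction on $i$ that every late $v$-calm run contained in $A_1\cup\dots\cup A_i$ satisfies
\begin{equation}\label{eq:ind}
h(\theta_l)-h(\theta_k)\le15a_i,\qquad t_{k,l}\le C_iv^{\kappa-1}.
\end{equation}
The case $i=0$ is vacuous. By \eqref{eq:cover}, the case $i=m$ implies the lemma.

Suppose the first bound fails for $i$, and pass to a shortest subrun $[k,l]$ on which it fails. By minimality and \eqref{eq:onestep}, all values of $h$ on it lie in $[h(\theta_k),h(\theta_k)+16a_i]$. By the induction hypothesis it visits $A_i$. Before the first visit and after the last, $h$ increases by at most $15a_{i-1}+o(v)$ each. Between these two visits it increases by at most $13a_i$, by Lemma \ref{l:visit}. The total is at most $13a_i+30a_{i-1}+o(v)<15a_i$, a contradiction.

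For the second bound, start at a visit $\theta_n\in A_i$. By Lemma \ref{l:visit}, within time $Cv^{\kappa-1}$ either the run ends or $h$ differs from $h(\theta_n)$ by more than $16a_i$. By the first bound, such a change is a decrease. From there, the induction hypothesis shows that the run ends or visits $A_i$ within a further time $Cv^{\kappa-1}$. Meanwhile $h$ rises by at most $15a_{i-1}+o(v)\le a_i$.

So each completed round lowers $h$ by at least $15a_i$. Since $|h|\le3v$ and $v/a_i$ is constant, the number of rounds is bounded. The time before the first visit to $A_i$ is covered by the induction hypothesis. This proves \eqref{eq:ind}.
\end{proof}

\subsection{Occupation Time Analysis}\label{app:occ}

\begin{proof}[Proof of Lemma \ref{l:occ}]
Take $\eta_0=v_0\le1/4$. Consider a late run $[k,l]$ on which $|h|\le\eta_0$, and a number $b$ with $2k^{-\nu}\le b\le\eta_0$.

\emph{Step 1: Stages.} From each index $n$ with $\max\{|h(\theta_n)|,H(\theta_n)\}\ge b$ we define a \emph{stage} $[n,n']$.

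If $H(\theta_n)\ge|h(\theta_n)|$, the stage ends at the index $l_*$ given by Lemma \ref{l:steep} from $n$.

Otherwise let $v$ be the level with $v\le|h(\theta_n)|<2v$. Let $j>n$ be the first index at which $|h(\theta_j)-h(\theta_n)|>v/2$ or $H(\theta_j)>M_0v$. Then $[n,j-1]$ is $v$-calm. By Lemma \ref{l:calm} and \eqref{eq:onestep}, we have $h(\theta_j)\le h(\theta_n)+v/4$, and $|h|\le4v$ on $[n,j]$. If $H(\theta_j)\le M_0v$, end the stage at $j$; then $h$ has dropped by more than $v/2$. If $H(\theta_j)>M_0v$, continue to the index given by Lemma \ref{l:steep} from $j$. This lowers $h$ by at least $c_0H(\theta_j)/8\ge2v$, and changes it by at most $2c_0H(\theta_j)$ on the way.

In every case there is a constant $c_2\in(0,1)$ such that
\begin{equation}\label{eq:stage}
t_{n,n'}\le Cb^{\kappa-1},\qquad h(\theta_n)-h(\theta_{n'})\ge c_2\max_{n\le j\le n'}|h(\theta_j)|.
\end{equation}
If the run ends before the stage is complete, the bound on the duration still holds.

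\emph{Step 2: Counting stages.} Traverse the run from left to right. Perform a stage whenever one is defined, and otherwise take a single step. By \eqref{eq:onestep}, both ends of such a single step have $|h|\le2b$. So the potential
\[
\Lambda=\sgn(h)\,\log^+\!\big(|h|/(2b)\big)
\]
is unchanged by single steps, and it does not increase over a complete stage.

Put $y=8b/c_2$, and consider a complete stage on which $\max|h|=y'>y$. The interval $[h(\theta_{n'}),h(\theta_n)]$ lies in $[-y',y']$ and has length at least $c_2y'\ge8b$. At least half of it lies outside $[-2b,2b]$, so $\Lambda$ drops by at least $c_2/2$. Since $|\Lambda|\le\log(1/b)$, there are at most $C\log(1/b)$ such stages. Allowing for one incomplete stage, \eqref{eq:stage} gives
\begin{equation}\label{eq:time}
\sum_{n=k}^{l-1}\gamma_n\mathbf 1[|h(\theta_n)|>y]\le Cy^{\kappa-1}\log(1/y)\qquad\text{whenever }16k^{-\nu}/c_2\le y\le\eta_0.
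\end{equation}

\emph{Step 3: Integration.} Now let $y\in(0,\eta_0]$ be arbitrary. The indices $n<(16/(c_2y))^{1/\nu}$ have total step size at most $Cy^{-(1-\beta)/\nu}$, and \eqref{eq:time} applies to the rest of the run. If $|h|\le\eta$ on the run, it follows that
\[
\sum_{n=k}^{l-1}\gamma_n|h(\theta_n)|
=\int_0^\eta\sum_{n=k}^{l-1}\gamma_n\mathbf 1[|h(\theta_n)|>y]\,dy
\le C\int_0^\eta\Big(y^{-(1-\beta)/\nu}+y^{\kappa-1}\log\frac1y\Big)dy .
\]
This is at most $C\eta^{\kappa'}$ with $\kappa'=\min\{\kappa/2,\,1-(1-\beta)/\nu\}$, which is positive by \eqref{eq:exps}.
\end{proof}

\section{Nonsmooth Analysis}\label{app:nonsmooth}

\begin{proof}[Proof of Theorem \ref{t:nonsmooth}]
We may assume $\beta<1$. Since $\beta>\max\{1/2,1/q\}$, the series $\sum\gamma_k\zeta_k$ converges almost surely on the event that the iterates are bounded. We use two published facts about locally Lipschitz definable functions. First, if a sequence of the stated form is bounded, $\sum\gamma_k=\infty$, $\sum\gamma_k^2<\infty$ and $\sum\gamma_k\zeta_k$ converges, then its objective values converge and all its cluster points are Clarke critical \cite[Theorem 3.2 and Section 5]{DDKL}. Second, there are finitely many Clarke critical values \cite{BDLS}. Applied to Lipschitz definable extensions of $F$ from large balls, these facts replace Lemma \ref{l:values}.

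Appendix \ref{app:geom}, including the proof of Lemma \ref{l:sep}, was written for Lipschitz $h$ and arbitrary elements of $\partial h$. In Appendix \ref{app:conv}, set $\alpha=0$ and $H\equiv0$, replace $\dot F(\theta_n)$ by $d_n$, and take $\xi_n=\zeta_n\mathbf 1[\theta_n\in\B]$. The exponents in \eqref{eq:exps} exist because $\beta>(q+1)/(2q)$.

The proof of Lemma \ref{l:noise} uses only that the drift is bounded on $\B$. The estimate \eqref{eq:onestep} holds because $h$ is Lipschitz and the steps have length at most $\tau_k=o(v)$. In Lemma \ref{l:visit}, the bound $\ell\ge cv$ holds because $g\le C$. These are the only uses of H\"older continuity or of $H$ in Lemmas \ref{l:visit} and \ref{l:calm}, so both remain valid. Since $H\equiv0$, the proof of Lemma \ref{l:occ} never calls on Lemma \ref{l:steep}.

The proof of Theorem \ref{t:main} now shows that bounded iterates converge to one of their cluster points, and that point is Clarke critical.
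\end{proof}

\end{document}
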